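# Exact Conditions for the Consistency of Jaeckel's Estimator with Trimmed Non-Monotone Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wesley (1977) proved that Jaeckel's slope estimator is consistent for a class of trimmed, antisymmetric, non-monotone scores when the errors are symmetric and strictly unimodal. He asked exactly which conditions on the errors are needed. We consider error densities that are absolutely continuous, of bounded variation, and positive inside their supporting interval. For these we give an explicit condition that is necessary and sufficient for consistency under every score in a class containing Wesley's and every bounded one-regressor design with diverging centered sum of squares. Symmetry is not necessary, and unimodality is neither necessary nor sufficient. Under the same condition, the total truncated squared prediction error with $q$ regressors is $O(q)$, with an exponential tail, for every design matrix. If the Fisher information is finite, this is the minimax order for each design whose centered columns are linearly independent.

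## LIST OF SYMBOLS AND NOTATION

For a distribution function $G$, $G^{-1}$ is its left-continuous inverse. We write $|\cdot|$ for the Euclidean norm, $\#A$ for cardinality, and $z_{(1)}\le\dots\le z_{(N)}$ for ordered coordinates. The $\sigma_i$ are independent symmetric signs, independent of everything else. The constant $C$ may change from line to line. Unless otherwise indicated, it depends only on the error distribution $F$ and the score function $J$.

- $Q=F^{-1}$. For $0<u<\frac12$, $x=x_u=Q(u)$ and $y=y_u=Q(1-u)$.
- $R_G(u)=G^{-1}(1-u)-G^{-1}(u)$ for $u<\frac12$, and $R_G(u)=0$ for $u\ge\frac12$.
- $\tau(t)=\min(1,t^2)$.
- For $v\in\mathbb R^N$, $T(v)=\sum_i\tau(v_i)$ and $K(v)=\min_{a\in\mathbb R}\sum_i\tau(v_i-a)$.
- For a subspace $V\subset\mathbb R^N$, $V_k=\{v\in V:T(v)\le k\}$.

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the problem

Consider the model
$$Y_i=a_0+c_i^T\beta_0+e_i,\qquad i=1,\dots,N.\tag{1.1}$$
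The errors are independent with distribution function $F$ and density $f$. The $c_i\in\mathbb R^q$ are known constants, which may depend on $N$, and form the rows of a matrix $X$. Jaeckel's estimator [7] minimizes $D_N(Y-X\beta)$, where
$$D_N(z)=\sum_{i=1}^N J\Big(\frac{i}{N+1}\Big)z_{(i)}.\tag{1.2}$$

When $J$ is nondecreasing, the criterion is convex, so its behavior near $\beta_0$ determines where the minimum lies. For heavy-tailed errors one would like scores that return to zero at the extremes. Convexity is then lost, and a distant value of $\beta$ may have smaller dispersion than $\beta_0$. Our problem is to determine the distributions $F$ for which this does not destroy consistency.

### 1.2 Earlier work

The theory for monotone scores is due to Jurečková [8] and Jaeckel [7]. Wesley [16, Theorem 2.1] proved consistency for trimmed non-monotone scores. He assumed one bounded regressor with a nondegenerate limiting distribution and a compact parameter set. His errors were symmetric and unimodal, with finite Fisher information and a tail condition. He also gave a non-unimodal counterexample, and in his Chapter 4 he asked for the exact conditions on $F$.

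Hössjer [6] studied related estimators based on ranks of absolute residuals. The closest recent work on (1.2) is that of Tu, Wu, Zhang and Zhou [14]. For sub-Gaussian random regressors, they show that some stationary point near $\beta_0$ has a Bahadur expansion, with a remainder bound containing the term $(q\log N)^{3/2}/N$. They allow untrimmed scores and obtain a normal limit, which we do not. Their theorem does not locate the global minimum.

For other estimators, Smucler [13] obtains the rate $(q/N)^{1/2}$ for redescending M-estimators under conditions on the design. The $\rho$-estimators of Baraud, Birgé and Sart [1] are optimal up to a possible logarithmic factor without such conditions.

It is known that convolution with an arbitrary distribution can decrease no quantile difference of $F$ if and only if $f$ is log-concave (Lewis and Thompson [11], Klaassen [9]). Our problem involves only the differences $R_F(u)$. The idea of comparing these before and after convolution is Wesley's [16, Lemma 2.3].

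### 1.3 Outline of results

The results assume the regularity condition F1 of Section 2.1. The scores are those called admissible there: bounded, trimmed, antisymmetric, nonnegative on $(\frac12,1)$, and mildly regular. The results fall into three groups.

The first is Theorem 2.1. An explicit inequality for $F$, Condition S, is equivalent to consistency for all admissible scores and all bounded one-regressor designs with $\sum(c_i-\bar c)^2\to\infty$. It is also equivalent to the validity, for all admissible scores and all designs, of
$$P\{K(X(\hat\beta-\beta_0))>C(q+\zeta)\}\le\exp(-\zeta),\qquad \zeta\ge0.$$
This bound needs no compact parameter set and no moments.

The second group describes Condition S (Theorems 2.2 and 2.3). For symmetric $F$ it is exactly strict unimodality. It also holds for all strictly log-concave densities, for some skewed densities with Cauchy-type tails, and for some densities with more than one mode. On the other hand, there is a unimodal density for which every admissible score fails in some two-sample design.

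The third group, in Chapter 3, concerns sharpness. When the Fisher information is finite, no estimator improves on the order $q$ in any design of centered rank $q$. The bound is false for the untrimmed Wilcoxon scores.

## CHAPTER 2. CONSISTENCY FOR NON-MONOTONE SCORES

### 2.1 Model and assumptions

We work in model (1.1).

**F1.** The density $f$ is absolutely continuous on $\mathbb R$, $\int|f'|<\infty$, and $f(z)>0$ whenever $0<F(z)<1$.

Thus $f$ is bounded and continuous, and $Q$ is continuously differentiable with $Q'=1/f(Q)$. A bounded measurable $J:[0,1]\to\mathbb R$ is *admissible* if it satisfies the next two conditions.

**J1.** $J(1-u)=-J(u)$. The function $w(u)=J(1-u)$ is nonnegative on $(0,\frac12)$ and is at least some $w_0>0$ on an open subinterval.

**J2.** $J=0$ on $[0,\alpha]$ for some $\alpha>0$. There are $L<\infty$ and $\gamma\in(\frac12,1]$ such that, for all $\delta>0$,
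$$\int_0^1\omega(u,\delta)\,du\le L\delta^\gamma,\qquad \omega(u,\delta)=\sup_{|u'-u|\le\delta}|J(u')-J(u)|.$$

The last inequality holds for scores of bounded variation and for the piecewise Hölder scores of [16].

For $0<u<\frac12$ and $t\in[-\infty,\infty]$, define the continuous function
$$m(u,t)=\frac{F(y_u)-F(y_u-t)}{f(y_u)}-\frac{F(x_u)-F(x_u-t)}{f(x_u)}.\tag{2.1}$$
It is the rate at which $R_F(u)$ changes when a small fraction of the errors is shifted by $t$.

**Condition S.** For every nondegenerate compact interval $I\subset(0,\frac12)$ there is $b_I>0$ such that
$$\int_I m(u,t)\,du\ge b_I\,\tau(t)\qquad\text{for all }t.$$

By J1, $D_N$ is nonnegative and is unchanged when a constant is added to all coordinates. It is continuous and piecewise linear with finitely many pieces. Hence $D_N(Y-X\beta)$ attains its minimum over $\mathbb R^q$.

**Theorem 2.1.** *Under F1 the following are equivalent.*

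(a) *Condition S holds.*

(b) *For $q=1$, every admissible $J$, and every array with $|c_{Ni}|\le1$ and $\sum_i(c_{Ni}-\bar c_N)^2\to\infty$, the minimizer of $D_N(Y-X\beta)$ over $\mathbb R$ converges in probability to $\beta_0$.*

(c) *For every admissible $J$ there is $C=C(F,J)$ with the following property. For all $N,q\ge1$, every $N\times q$ matrix $X$ and every $\zeta\ge0$, with probability at least $1-\exp(-\zeta)$, every $\beta$ such that $D_N(Y-X\beta)\le D_N(Y-X\beta_0)$ satisfies*
$$K(X(\beta-\beta_0))\le C(q+\zeta).$$

*In* (b) *it does not matter whether convergence is required of one choice of minimizer or of all.* §

The loss $K$ ignores constant shifts, as it must, since $D_N$ does not estimate the intercept. From $\tau(s-t)\le2\tau(s)+2\tau(t)$ we get
$$K(v)\ge\frac1{4N}\sum_{i,j}\tau(v_i-v_j).\tag{2.2}$$

**Corollary 2.1.** *Suppose* (c) *holds, $J$ is admissible, and $\hat\beta$ minimizes the dispersion over a set containing $\beta_0$. With probability at least $1-\exp(-\zeta)$ the following hold.*

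(i) *If all $|c_i|\le B$, and $\Lambda_N>0$ is the least eigenvalue of $\sum(c_i-\bar c)(c_i-\bar c)^T$, then*
$$\min\{|\hat\beta-\beta_0|^2,(2B)^{-2}\}\le2C(q+\zeta)/\Lambda_N.$$

(ii) *If every slab of width $2r$ in $\mathbb R^q$ omits at least $pN$ of the $c_i$, then*
$$\tau(r|\hat\beta-\beta_0|)\le C(q+\zeta)/(pN).$$

*Proof.* For (i), use (2.2) and the inequality $\tau(sz)\ge z^2\min\{s^2,(2B)^{-2}\}$, valid for $|z|\le2B$. For (ii), the hypothesis gives $K(X\beta)\ge pN\tau(r|\beta|)$ for all $\beta$. §

Part (i) proves (c)⇒(b). Together with Theorem 2.3(i), it also contains Wesley's theorem, whose proof uses unimodality in the strict sense. In his setting it removes the tail and compactness conditions. It gives the rate $N^{-1/2}$ and, with $\zeta=2\log N$, almost sure convergence.

We use three standard results, in which $C$ is absolute.

**(T1) Symmetrization and contraction** [10, Lemma 6.3 and Theorem 4.12]. For independent $\xi_i$,
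$$E\sup_g\Big|\sum_i\{g_i(\xi_i)-Eg_i(\xi_i)\}\Big|\le2E\sup_g\Big|\sum_i\sigma_ig_i(\xi_i)\Big|.$$
If the $\phi_i$ are 1-Lipschitz and $\phi_i(0)=0$, then $E\sup_v|\sum\sigma_i\phi_i(v_i)|\le2E\sup_v|\sum\sigma_iv_i|$ over any bounded set of vectors $v$.

**(T2) Dudley's integral with Haussler's bound** [5; 15, Sections 2.2 and 2.6]. Suppose a family of subsets of an $n$-point set has VC dimension at most $d$, where $d\ge1$. If each member has at most $\theta n$ points, $0<\theta\le1$, then
$$E\max_A\Big|\sum_{i\in A}\sigma_i\Big|\le C\{nd\,\theta\log(3/\theta)\}^{1/2}.$$

**(T3) Talagrand's inequality** [12]. Let $Z=\sup_g|\sum_i\{g_i(\xi_i)-Eg_i(\xi_i)\}|$ over a countable class. Suppose the $\xi_i$ are independent, $|g_i|\le B$, and $\sum_i\operatorname{Var}g_i(\xi_i)\le s^2$. Then
$$P\{Z>2EZ+C(s\sqrt\zeta+B\zeta)\}\le\exp(-\zeta).$$

The suprema below reduce to countable ones by continuity, or by right continuity in $z$. If $\dim V\le d$ and the $t_i$ are fixed, the sets $\{i:v_i>t_i\}$, $v\in V$, have VC dimension at most $d+1$. Pairwise intersections of such sets and their complements have VC dimension at most $Cd$, by Sauer's lemma.

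### 2.2 Consistency proof

Throughout this section F1 holds and $J$ is admissible. We compare $D_N(e+v)$ with $D_N(e)$. Lemmas 2.1 and 2.2 treat vectors $v$ with $K(v)$ of order $N$, and Lemma 2.3 treats smaller ones.

**Lemma 2.1.** *Assume Condition S, and let $G=F*H$ for a probability distribution $H$. Then $R_G\ge R_F$ almost everywhere. Moreover, for every $I$ as in Condition S and every $\varepsilon>0$, there is $\eta>0$, independent of $H$, such that*
$$\inf_a\int\tau(t-a)\,dH(t)\ge\varepsilon\quad\Longrightarrow\quad\int_I(R_G-R_F)\,du\ge\eta.$$

*Proof.* Condition S and continuity give $m\ge0$. Hence, for all $s$,
$$\Psi_u(s):=\int m(u,t-s)\,dH(t)=\frac{1-u-G(y+s)}{f(y)}-\frac{u-G(x+s)}{f(x)}\ge0.\tag{2.3}$$
Take $s=G^{-1}(u)-x$. Then $G(y+s)\le1-u$. So $G^{-1}(1-u)\ge y+s$, unless $1-u$ is one of the countably many jump points of $G^{-1}$. This proves the first assertion.

Suppose the second fails along a sequence $H_n$, with $G_n=F*H_n$. Then $R_{G_n}\to R_F$ in $L^1(I)$. These functions are monotone and the limit is continuous, so convergence holds at every interior point of $I$.

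Translate $H_n$ so that $G_n^{-1}(\frac12)=0$. Pass to a subsequence converging weakly to a distribution $H$ on $[-\infty,\infty]$. The function $G(z)=\int F(z-t)\,dH(t)$ is nondecreasing and has a continuous derivative $g$. The $G_n$ are uniformly Lipschitz, so $G_n\to G$ locally uniformly. Formula (2.3) remains valid for this $H$.

For $u$ interior to $I$, the sequence $G_n^{-1}(u)\in[-R_{G_n}(u),0]$ is bounded. Write one of its limit points as $x_u+s(u)$. Then
$$G(x_u+s(u))=u,\qquad G(y_u+s(u))=1-u.\tag{2.4}$$

We claim that $s(u)$ is constant. By (2.4), $x_u+s(u)$ increases and $y_u+s(u)$ decreases. Since $x_u$ and $y_u$ are Lipschitz on $I$, so is $s$. Also by (2.4), the nonnegative function $\Psi_u$ vanishes at $s(u)$. Its derivative therefore vanishes there:
$$g(x+s)/f(x)=g(y+s)/f(y)=:r.$$
Differentiating (2.4) at a point where $s'$ exists gives
$$r\{1+f(x)s'\}=1=r\{1-f(y)s'\}.$$
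Hence $s'=0$ almost everywhere, and $s\equiv s_0$. But then
$$0=\int_I\Psi_u(s_0)\,du\ge b_I\int\tau(t-s_0)\,dH=b_I\lim_n\int\tau(t-s_0)\,dH_n\ge b_I\varepsilon,$$
a contradiction. §

Let $\hat G_v$ be the empirical distribution function of the $e_i+v_i$, and let $G_v=E\hat G_v$. Thus $G_v$ is the convolution of $F$ with the empirical distribution of the $v_i$. If $\dim V\le d$, where $d\ge1$, then (T1)–(T3) give
$$P\Big\{\sup_{v\in V}\|\hat G_v-G_v\|_\infty>C\sqrt{(d+\zeta)/N}\Big\}\le\exp(-\zeta).\tag{2.5}$$

**Lemma 2.2.** *Assume Condition S. For every $\varepsilon>0$ there are $\delta>0$ and $N_0$ such that $D_N(e+v)>D_N(e)$ whenever*
$$N\ge N_0,\quad K(v)\ge\varepsilon N,\quad\|\hat G_v-G_v\|_\infty\le\delta,\quad\|\hat G_0-F\|_\infty\le\delta.$$

*Proof.* Put $J_N(u)=J(\lceil Nu\rceil/(N+1))$, and let $w_N=-J_N\ge0$ on $(0,\frac12)$. By antisymmetry,
$$N^{-1}D_N(e+v)=\int_0^{1/2}w_N(u)R_{\hat G_v}(u)\,du.$$
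Choose $I$ inside the open interval of J1. For small $\delta$ and large $N$, we have $w_N\ge w_0$ on $I-\delta$ and $w_N=0$ on $(0,\alpha/2]$. For $u\ge\alpha/2$, the hypotheses give
$$R_{\hat G_v}(u)\ge R_{G_v}(u+\delta),\qquad R_{\hat G_0}(u)\le R_F(u-\delta)\le R_F(u+\delta)+C\delta.$$
By both parts of Lemma 2.1,
$$N^{-1}\{D_N(e+v)-D_N(e)\}\ge w_0\int_I(R_{G_v}-R_F)\,du-C\delta\ge w_0\eta-C\delta.$$
This is positive for small $\delta$. §

For smaller $v$ we approximate the change in dispersion by a sum of independent terms. Define
$$\psi=J\circ F,\qquad\rho(z)=\int_0^z\psi,\qquad M(v)=\sum_i\{\rho(e_i+v_i)-\rho(e_i)\}.$$
The function $\psi$ is bounded and has compact support, so $|\rho(z+t)-\rho(z)|\le C\tau(t)^{1/2}$. We have $EM(v)=\sum\lambda(v_i)$, where
$$\lambda(t)=\int\psi(z)\{F(z)-F(z-t)\}\,dz=\int_0^{1/2}w(u)m(u,t)\,du.\tag{2.6}$$
Taylor's formula reads
$$F(z-t)-F(z)+tf(z)=t^2\int_0^1(1-s)f'(z-st)\,ds.\tag{2.7}$$
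Since $\int\psi f=\int J=0$, it follows that $|\lambda|\le C\tau$.

Summation by parts in (1.2) gives
$$D_N(e+v)-D_N(e)=N\int\!\!\int_{\hat G_v(z)}^{\hat G_0(z)}J_N(u)\,du\,dz,\tag{2.8}$$
whereas $M(v)=N\int\psi\,(\hat G_0-\hat G_v)$. Put $\Omega_\delta(z)=\omega(F(z),\delta)$. If $\hat G_0$ and $\hat G_v$ are both uniformly within $\delta-1/N$ of $F$, then
$$|D_N(e+v)-D_N(e)-M(v)|\le N\int\Omega_\delta\,|\hat G_v-\hat G_0|\,dz.\tag{2.9}$$
For $\delta\le\alpha/2$, the function $\Omega_\delta$ vanishes outside $[Q(\alpha/2),Q(1-\alpha/2)]$. On that interval $f$ is bounded below, so J2 gives
$$\Omega_\delta\le C,\qquad\int\Omega_\delta\,dz\le C\delta^\gamma.\tag{2.10}$$

Call $v$ *balanced* if $\sum_{i:|v_i|\le1}v_i=0$.

**Lemma 2.3.** *For every $\eta>0$ there are positive $\varepsilon,b,C_1$, depending only on $\eta,F,J$, with the following property. Suppose $\dim V\le d$, $d\ge1$, and $C_1d\le k\le\varepsilon N$. Then, with probability at least $1-4\exp(-bk)$, all balanced $v\in V_k$ satisfy*
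$$\Big|D_N(e+v)-D_N(e)-\sum_i\lambda(v_i)\Big|\le\eta k.$$

*Proof.* Take $C_1\ge2$ and $\varepsilon\le1$, and write $\kappa=k/N$. For $v\in V_k$, the Cauchy–Schwarz inequality gives
$$\sup_zN^{-1}\sum_i|F(z-v_i)-F(z)|\le C\sqrt\kappa.\tag{2.11}$$
Combine this with (2.5) at $\zeta=k$. Outside an event of probability $\exp(-k)$, (2.9) then holds for all $v\in V_k$ with $\delta=C\sqrt\kappa$. For small $\varepsilon$, (2.10) applies. Write
$$\hat G_v-\hat G_0=(G_v-F)+W_v.$$

(i) *The term $G_v-F$.* At most $k$ coordinates of $v$ exceed 1 in absolute value. For balanced $v$, (2.7) therefore gives
$$N|G_v(z)-F(z)|\le k+\sum_{|v_i|\le1}v_i^2\int_0^1|f'(z-sv_i)|\,ds.$$
By (2.10), for every $B>0$,
$$N\int\Omega_\delta|G_v-F|\le Ck\Big\{(1+B)\delta^\gamma+\int_{|f'|>B}|f'|\Big\}.$$
This is at most $\eta k/4$ if we first take $B$ large and then $\varepsilon$ small.

(ii) *The term $W_v$.* The quantity $NW_v(z)$ is the difference of the centered cardinalities of
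$$\{i:z<e_i\le z-v_i\}\quad\text{and}\quad\{i:z-v_i<e_i\le z\}.$$
Consider either family of sets, indexed by $(v,z)\in V_k\times\mathbb R$. Its VC dimension is at most $Cd$. By (2.11), the expected cardinalities are at most $CN\sqrt\kappa$.

Let $NZ$ be the supremum of the absolute centered cardinalities. By (T1), and (T2) with $\theta=1$, we have $EZ\le C\sqrt\kappa$. Fix $\nu\in(1-\gamma,\frac12)$. Apply (T2) again, conditionally on $e$, with $\theta=\min(1,C\sqrt\kappa+Z)$. Since $\{\theta\log(3/\theta)\}^{1/2}\le C\theta^\nu$, Jensen's inequality gives
$$EZ\le C\sqrt\kappa\,E\theta^\nu\le C\kappa^{(1+\nu)/2}.$$
Now use (T3) with $s^2=CN\sqrt\kappa$ and $\zeta=k$. Outside an event of probability $\exp(-k)$,
$$Z\le C\{\kappa^{(1+\nu)/2}+\kappa^{3/4}+\kappa\}\le C\kappa^{(1+\nu)/2}.$$
Applying this to both families and using (2.10), we obtain
$$N\int\Omega_\delta|W_v|\le Ck\,\kappa^{(\gamma+\nu-1)/2}.$$
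The exponent is positive, so this is at most $\eta k/4$ for small $\varepsilon$.

(iii) *The fluctuation of $M$.* Splitting $\psi$ into positive and negative parts writes $\rho$ as a difference of two bounded, nondecreasing Lipschitz functions. Symmetrize, and apply Lemma 2.4 of Section 2.5 to each part conditionally on $e$. This gives
$$E\sup_{V_k}|M-EM|\le C\sqrt{dk}.$$
By (T3) with $s^2=Ck$ and $\zeta=bk$, outside an event of probability $\exp(-bk)$,
$$\sup_{V_k}|M-EM|\le Ck(C_1^{-1/2}+\sqrt b+b).$$
This is at most $\eta k/2$ for large $C_1$ and small $b\le1$. Adding the three bounds proves the lemma. §

**Proof of Theorem 2.1, (a)⇒(c).** By (2.6), J1 and Condition S, we have $\lambda\ge b_0\tau$ for some $b_0>0$. Let $V$ be spanned by the columns of $X$ and the vector $\mathbf 1$ of ones, and put $d=q+1$. Take $\varepsilon,b,C_1$ from Lemma 2.3 with $\eta=b_0/2$. Take $\delta,N_0$ from Lemma 2.2 with $\varepsilon/2$ in place of $\varepsilon$.

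Set $k_j=2^jC_2(q+\zeta)$, where $C_2$ is large. Since $K\le N$, we may assume $k_0<N$. For $C_2$ large enough, $N\ge N_0$ and $k_0\ge C_1d$, and each of the following events has probability at least $1-\frac12\exp(-\zeta)$:

- $\sup_{v\in V}\|\hat G_v-G_v\|_\infty\le\delta$;
- the conclusion of Lemma 2.3 holds for every $k_j\le\varepsilon N$.

The first estimate follows from (2.5), and the second from summing $4\exp(-bk_j)$ over $j$. Suppose both events occur.

Given $\beta$, choose $a$ so that $v=X(\beta_0-\beta)-a\mathbf 1$ satisfies $T(v)=K(v)$. This $v$ is balanced. Indeed, with $U=\{i:|v_i|\le1\}$,
$$T(v)\le T(v-s\mathbf 1)\le\sum_{i\in U}(v_i-s)^2+\#U^c,$$
with equality at $s=0$. So the quadratic on the right is minimized at $s=0$.

If $K(v)>\varepsilon N/2$, Lemma 2.2 gives $D_N(e+v)>D_N(e)$. If $k_0<K(v)\le\varepsilon N/2$, choose $j$ with $k_j/2<K(v)\le k_j$. Then $k_j\le\varepsilon N$, and
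$$D_N(e+v)-D_N(e)\ge b_0K(v)-b_0k_j/2>0.$$
Since $D_N(e+v)=D_N(Y-X\beta)$ and $D_N(e)=D_N(Y-X\beta_0)$, every $\beta$ considered in (c) has $K(X(\beta-\beta_0))\le k_0$. §

### 2.3 Necessity and a counterexample

**Proof of Theorem 2.1, (b)⇒(a).** Suppose Condition S fails for $I=[u_1,u_2]$. Take the admissible score with $w=1_I$, so that $\lambda(t)=\int_Im(u,t)\,du$. We first show that, for some $b>0$,
$$\operatorname{Var}\{\rho(e_1+t)-\rho(e_1)\}\ge b\,\tau(t).\tag{2.12}$$

The ratio of the variance to $\tau(t)$ is continuous for $t\ne0$. It tends to $\int J^2>0$ as $t\to0$, and to $\operatorname{Var}\rho(e_1)>0$ as $t\to\pm\infty$. For $t>0$, the difference $\rho(z+t)-\rho(z)$ vanishes to the right of $Q(1-u_1)$ and is positive just to its left. Since $f>0$ near that point, the variance is positive. For $t<0$, argue in the same way at $Q(u_1)$. This proves (2.12).

For each integer $j\ge1$ choose $t_j\ne0$ with $\lambda(t_j)<\tau(t_j)/j$. Put
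$$n_j=\lceil j/\tau(t_j)\rceil,\qquad h_j=(j^{1/4}/n_j)^{1/2}\le1.$$
Let $j=j(N)\to\infty$ so slowly that $n_j\le\log N$ for large $N$. Set $c_{Ni}=h_j$ for $i\le n_j$, and $c_{Ni}=0$ otherwise. Then
$$\sum_i(c_{Ni}-\bar c_N)^2=j^{1/4}(1-n_j/N)\to\infty.$$

Write $M_j(t)=\sum_{i\le n_j}\{\rho(e_i+t)-\rho(e_i)\}$. In this design $N|\hat G_v-\hat G_0|\le n_j$ for every $v=X(\beta_0-\beta)$. Apply (2.9) and (2.10) with $\delta=N^{-1/3}$. Uniformly in $\beta\in\mathbb R$,
$$D_N(Y-X\beta)-D_N(Y-X\beta_0)=M_j(h_j(\beta_0-\beta))+o_p(1).$$
By (T1) and $|\lambda|\le C\tau$,
$$E\sup_{|t|\le h_j}|M_j(t)|\le C(h_j\sqrt{n_j}+n_jh_j^2)=o(\sqrt j).$$

On the other hand, $M_j(t_j)$ has bounded summands, mean at most 2, and variance at least $bj$. By the central limit theorem,
$$\liminf P\{M_j(t_j)\le2-\sqrt{bj}\}\ge P\{N(0,1)\le-1\}>0.15.$$
So for large $N$, with probability at least $0.15$, no minimizer lies within distance 1 of $\beta_0$. This contradicts (b) and completes the proof of Theorem 2.1. §

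When $\lambda$ takes a negative value, the failure already occurs for designs and parameter sets of the kind used in [16].

**Theorem 2.2.** *Assume F1, let $J$ be admissible, and suppose $\lambda(t_0)<0$. Let $c_i=1$ for $i\le pN$ and $c_i=0$ otherwise. For every sufficiently small fixed $p>0$, the minimizer over any set containing $\beta_0-t_0$ is inconsistent.*

*For the unimodal distribution $F(z)=z^{3/2}/(1+z^{3/2})$, $z>0$, such a $t_0$ exists for every admissible $J$.*

*Proof.* Let $n=\lfloor pN\rfloor$, and let $c$ be the design vector. Apply (2.9) and (2.10) with $\delta=2p$, together with the law of large numbers. For small $p$, with probability tending to one,
$$D_N(e+t_0c)-D_N(e)\le n\{\lambda(t_0)+Cp^\gamma+o_p(1)\}\le n\lambda(t_0)/2.$$
By (2.8), $|D_N(e+tc)-D_N(e)|\le n|t|\sup|J|$. So every minimizer is then at distance at least $|\lambda(t_0)|/(2\sup|J|)$ from $\beta_0$.

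The stated distribution satisfies F1. With $r=u/(1-u)$, it has $Q(u)=r^{2/3}$ and $f(Q(u))=\frac32u(1-u)/Q(u)$. Hence, for all $u<\frac12$,
$$m(u,-\infty)=\frac{1-u}{f(x)}-\frac u{f(y)}=\frac2{3u}(r^{2/3}-r^{1/3})<0.$$
By (2.6) and dominated convergence, $\lambda(t)<0$ for all sufficiently negative $t$. §

### 2.4 Distributions satisfying Condition S

**Theorem 2.3.** *Among distributions satisfying F1, the following hold.*

(i) *If $F$ is symmetric about 0, Condition S holds if and only if $f$ is strictly decreasing on $\{z>0:F(z)<1\}$.*

(ii) *Condition S holds if $\log f$ is strictly concave on $\{0<F<1\}$.*

(iii) *It holds for the skewed distributions with Cauchy-type tails defined by $f(Q(u))=(1+bu)\sin^2\pi u$, $b>0$.*

(iv) *It holds for some densities that have finite Fisher information and are not unimodal.*

*Proof.* Put $\chi(u)=f(x_u)+f(y_u)$. Take $w=1_I$ with $I=[u_1,u_2]$. By (2.6), (2.7) and continuity of translation in $L^1$,
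$$\lim_{t\to0}t^{-2}\int_Im(u,t)\,du=-\tfrac12\int\psi f'=\tfrac12\{\chi(u_2)-\chi(u_1)\}.$$
Thus Condition S forces $\chi$ to be strictly increasing. By compactness of $[-\infty,\infty]$, Condition S in turn follows from
$$\chi\text{ strictly increasing},\qquad m(u,t)>0\ \text{ for all }u\text{ and }0<|t|\le\infty.\tag{2.13}$$
We also use
$$\partial_tm(u,t)=f(y-t)/f(y)-f(x-t)/f(x).\tag{2.14}$$

(i) Here $\chi(u)=2f(y_u)$, which gives necessity. For sufficiency,
$$f(y)m(u,t)=P(|e_1|\le y)-P(|e_1+t|\le y)=\int_0^{|t|}\{f(y-s)-f(y+s)\}\,ds.\tag{2.15}$$
The integrand is nonnegative, and is positive for small $s>0$. So (2.13) holds.

(ii) Almost everywhere, $\chi'=(\log f)'(x)-(\log f)'(y)>0$. By log-concavity, (2.14) is nonnegative for $t>0$ and nonpositive for $t<0$. These inequalities are strict for small $|t|$. So (2.13) holds.

(iii) Here $\chi(u)=(2+b)\sin^2\pi u$. Put $\ell(s)=1+bs$, $a=F(x-t)$ and $a'=F(y-t)$. The function
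$$\frac1{\ell(s)\sin^2\pi u}-Q'(s)$$
is positive on $(u,1-u)$ and negative outside $[u,1-u]$. For finite $t\ne0$, its integral over $[a,a']$ is therefore smaller than its integral over $[u,1-u]$. The integral of $Q'$ is $y-x$ over both intervals. Consequently
$$\int_a^{a'}\frac{ds}{\ell(s)}<\int_u^{1-u}\frac{ds}{\ell(s)}.$$
This also holds for infinite $t$, when $a=a'$. It says that $\ell(a')/\ell(1-u)<\ell(a)/\ell(u)$, or equivalently
$$\frac{1-u-a'}{\ell(1-u)}>\frac{u-a}{\ell(u)}.$$
Dividing by $\sin^2\pi u$ gives $m(u,t)>0$.

(iv) Let $f_0(z)=\frac12\exp(-|z|)$ and $f=f_0\exp(h)$. Choose $h$ Lipschitz and supported in $[-3,-2]$, with $\int f=1$, and with $h'\ge-\frac32$ and equality on some interval. Two small tents of opposite signs give such an $h$ with $\|h\|_\infty$ as small as desired.

The density $f$ has finite Fisher information. It decreases on part of $[-3,-2]$ and increases on $[-2,0]$, so it is not unimodal. Its distribution function equals that of $f_0$ outside $[-3,-2]$. Also $(\log f)'\ge-\frac12$ on $(-\infty,0)$ and $(\log f)'=-1$ on $(0,\infty)$, so $\chi'\ge\frac12$. It remains to show that $m>0$ when $\|h\|_\infty$ is small.

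Suppose first that $1\le y\le4$, so that $-4\le x\le-1$. For $0<|t|\le1$, the bounds on $(\log f)'$ show that (2.14) has the sign of $t$. For $1\le|t|\le\infty$, the function $m$ converges uniformly, as $\|h\|_\infty\to0$, to the corresponding function for $f_0$. By (2.15), the latter has a positive minimum on this compact set.

Now suppose $y<1$ or $y>4$. Then $x=-y$ and $f(x)=f(y)$, so the first equality in (2.15) still holds. The difference of probabilities there equals its value under $f_0$, unless one of $\pm y-t$ lies in $[-3,-2]$. In that case $|t|\ge1$, and the change is at most $\min(2y,1)\|f-f_0\|_\infty$. The value under $f_0$ is then at least
$$1-\exp(-y)-\exp(-1)\sinh y\ge y/6\qquad\text{if }y<1,$$
and at least $\frac12\exp(-3)-\exp(-4)>0$ if $y>4$. Thus (2.13) holds for small $\|h\|_\infty$. §

### 2.5 A maximal inequality

It remains to prove the inequality used in Lemma 2.3. The set $V_k$ can be unbounded and nonconvex, so we compare it with randomly chosen ellipsoids. The sampling argument follows an idea of Clarkson and Shor [2]. The estimate (2.16) is a version of the leverage bound of Cohen et al. [4]. A division into heavy and light coordinates is used for truncated losses by Clarkson, Wang and Woodruff [3].

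**Lemma 2.4.** *Let $\dim V\le d$, where $d\ge1$, and let $k\ge2d$. Let $\phi_i:\mathbb R\to[-1,1]$ be nondecreasing and 1-Lipschitz, with $\phi_i(0)=0$. Then*
$$Z=\sup_{v\in V_k}\Big|\sum_i\sigma_i\phi_i(v_i)\Big|$$
*satisfies $EZ\le C\sqrt{dk}$, with $C$ absolute.*

*Proof.* For $A\subset\{1,\dots,N\}$ define
$$\ell_i(A)=\sup\Big\{v_i^2:v\in V,\ \sum_{j\in A}v_j^2\le1\Big\}\in[0,\infty].$$
For $i\in A$, these numbers are the diagonal entries of the orthogonal projection onto the restricted space $V|_A$. Hence $\sum_{i\in A}\ell_i(A)\le d$. Rescaling $v$ shows that
$$\ell_i(A\cup\{i\})\ge\tfrac12\min\{1,\ell_i(A)\}.$$

Let $\mathcal S$ contain each index independently with probability $p=d/k\le\frac12$. Fix a set $U$ and put $A=\mathcal S\cap U$. For $i\in U$, the variable $\ell_i(A\cup\{i\})$ is independent of the event $\{i\in\mathcal S\}$. Thus
$$d\ge E\sum_{i\in A}\ell_i(A)=p\sum_{i\in U}E\,\ell_i(A\cup\{i\}),$$
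and so
$$E\sum_{i\in U}\min\{1,\ell_i(\mathcal S\cap U)\}\le2k.\tag{2.16}$$

Call a set $A$ *good* if $\sum_{i=1}^N\min\{1,\ell_i(A)\}\le9k$. Say that $A$ *captures* $v$ if it is good and $\sum_{j\in A}v_j^2\le4d$.

Fix $v\in V_k$ and take $U=\{i:|v_i|\le1\}$, so that $\#U^c\le k$. The event $\{\mathcal S\subset U\}$ has probability at least $(1-p)^k\ge4^{-d}$, and it is independent of $\mathcal S\cap U$. Also $E\sum_{j\in\mathcal S\cap U}v_j^2\le d$. Apply Markov's inequality to this sum at level $4d$, and to the sum in (2.16) at level $8k$. We obtain
$$P(\mathcal S\text{ captures }v)\ge\tfrac12\,4^{-d}\ge8^{-d}.\tag{2.17}$$

For a fixed good $A$, let $Z_A$ be the supremum defining $Z$, restricted to the vectors captured by $A$. Put $\mathcal L=\{i:\ell_i(A)\le1\}$, so that $\#\mathcal L^c\le9k$.

For $i\in\mathcal L$, there is a vector $\xi_i$ with $|\xi_i|^2=\ell_i(A)$ such that $v_i=\langle\xi_i,v|_A\rangle$ for all $v\in V$. By contraction, these coordinates contribute to $EZ_A$ at most
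$$4\sqrt d\;E\Big|\sum_{i\in\mathcal L}\sigma_i\xi_i\Big|\le12\sqrt{dk}.$$
For the other coordinates write
$$\phi_i(v_i)=-1+\int_{-1}^11\{\phi_i(v_i)>s\}\,ds.$$
For fixed $s$, monotonicity shows that the sets $\{i\in\mathcal L^c:\phi_i(v_i)>s\}$ have VC dimension at most $d+1$. By (T2), these coordinates contribute at most $C\sqrt{dk}$.

Since $\sum\phi_i(v_i)^2\le T(v)\le k$, (T3) now gives
$$P(Z_A>z_\zeta)\le\exp(-\zeta),\qquad z_\zeta=C(\sqrt{dk}+\sqrt{k\zeta}+\zeta).$$
For any signs with $Z>z_\zeta$, (2.17) shows that the event $\{\mathcal S\text{ good},\ Z_{\mathcal S}>z_\zeta\}$ has conditional probability at least $8^{-d}$. By Fubini's theorem,
$$P(Z>z_\zeta)\le8^d\exp(-\zeta).$$
Put $\zeta=d\log8+s$ and integrate over $s\ge0$. Since $d\le k$, the lemma follows. §

## CHAPTER 3. SHARPNESS OF THE ERROR BOUND

### 3.1 A lower bound for each design

Theorem 2.1(c) gives $EK(X(\hat\beta-\beta_0))\le Cq$. The matching lower bound holds separately for each design.

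**Theorem 3.1.** *Assume F1 and $\mathcal I=\int f'^2/f<\infty$. Suppose the centered columns of $X$ are linearly independent. Then every estimator $\tilde\beta$ satisfies*
$$\sup_{a_0,\beta_0}EK(X(\tilde\beta-\beta_0))\ge\frac q{16}\min\Big(\frac12,\frac1{\mathcal I}\Big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the centered columns. Choose the intercept so that the location vector of $Y$ is $\mu=\Pi X\beta_0$, and put $\tilde\mu=\Pi X\tilde\beta$. Define
$$r_{ij}(\mu)=E_\mu\,\tau\big((\tilde\mu-\mu)_i-(\tilde\mu-\mu)_j\big).$$
We bound these risks by Le Cam's two-point method. Let $\mathbf u_i$ be the coordinate vectors. Put $h_{ij}=|\Pi(\mathbf u_i-\mathbf u_j)|\le\sqrt2$ and $s^2=\min(\frac12,1/\mathcal I)$. If $h_{ij}>0$, let $v=s\Pi(\mathbf u_i-\mathbf u_j)/h_{ij}$. Then $|v|=s$ and $v_i-v_j=sh_{ij}\le1$.

We have
$$\int\{\sqrt{f(z-t)}-\sqrt{f(z)}\}^2dz\le t^2\mathcal I/4,$$
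and squared Hellinger distance is subadditive over products. So the laws of $Y$ at $\mu$ and $\mu+v$ are within $s\sqrt{\mathcal I}/2\le\frac12$ in total variation. Therefore
$$r_{ij}(\mu)+r_{ij}(\mu+v)\ge\tfrac12\cdot\tfrac12\tau(sh_{ij})=s^2h_{ij}^2/4.$$
Average over $\mu$ in a ball in the range of $\Pi$, and let its radius tend to infinity. Since $0\le r_{ij}\le1$, the average of $r_{ij}$ is at least $s^2h_{ij}^2/8-o(1)$. Finally, $\sum_{i,j}h_{ij}^2=2Nq$, because $\Pi\mathbf 1=0$ and $\operatorname{tr}\Pi=q$. Now apply (2.2). §

### 3.2 A counterexample without trimming

The symmetric stable law of index $\frac12$ has a smooth density and is a scale mixture of centered normal laws. It therefore satisfies F1 and, by Theorem 2.3(i), Condition S. For these errors every admissible score gives $K=O_p(q)$ in every design. The classical convex estimator does not.

**Theorem 3.2.** *For these errors and the Wilcoxon score $J(u)=u-\frac12$, there are designs with $|c_i|\le1$ and $q/N\to0$ such that, with probability tending to one, every minimizer satisfies $K(X(\hat\beta-\beta_0))\ge N/5$.*

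*Proof.* Take $a_0=0$ and $\beta_0=0$. Let $q\to\infty$, $n=\lceil q^{3/2}\rceil$ and $N=q+2n$. The first $q$ rows of $X$ are the coordinate vectors. The next $n$ rows equal $(4n)^{-1}(1,\dots,1)$, and the last $n$ rows are zero. Put $s=\sum_j\hat\beta_j/(4n)$.

The Wilcoxon dispersion is a positive multiple of $\sum_{i<l}|z_i-z_l|$. Suppose that a residual $e_j-\hat\beta_j$, $j\le q$, strictly exceeded at least $3N/4$ of the residuals. Increasing $\hat\beta_j$ by a small $\varepsilon$ would then change this sum by at most
$$-\tfrac34\varepsilon N+\tfrac14\varepsilon N+nN\frac{\varepsilon}{4n}<0,$$
which is impossible at a minimum. Likewise, no such residual lies strictly below $3N/4$ of the residuals.

Choose $B$ with $P(|e_1|\le B)\ge0.9$. With probability tending to one, at least $3N/4$ indices $i>q$ have $|e_i|\le B$. Their residuals are at most $B+|s|$ in absolute value, so the same holds for the first $q$ residuals. Summing over these gives
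$$\Big|\sum_{j\le q}e_j\Big|\le(4n+q)|s|+qB.$$
The left side is distributed as $q^2|e_1|$, and $n=o(q^2)$. Hence, with probability tending to one, $|s|\ge1$ for every minimizer. Since $X\hat\beta$ has $n$ coordinates equal to $s$ and $n$ equal to 0, it follows that $K(X\hat\beta)\ge n/2\ge N/5$ for large $q$. §

## CHAPTER 4. FUTURE WORK

Theorem 2.1 characterizes the distributions for which all admissible scores work. For a single prescribed score we have not given a necessary and sufficient condition. Theorem 2.2 shows only that $\lambda\ge0$ is needed.

Theorem 3.2 shows that trimming cannot simply be dropped from the error bound. It leaves open whether scores that tend to zero at the endpoints, such as the Cauchy scores, satisfy a similar bound.

Finally, the results apply to any $\beta$ whose dispersion is no larger than that of $\beta_0$. We have not given an efficient method for finding such a point in an arbitrary design.
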